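# Unavoidable Errors in Behavioral Causal Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decision makers who learn causal effects from one another's choices, while controlling for different variables, can sustain one another's mistakes. Spiegler (2023) showed that in the worst equilibrium almost everyone may be wrong. Yet when preferences are homogeneous, an error-free equilibrium always exists as well. This paper determines when errors cannot be avoided. For non-nested control sets, we derive an exact threshold for the cost of an error. Below it, an arbitrarily small group with different tastes can force a fixed share of the population into error, in every equilibrium and along every learning path. Above it, errors can be kept proportional to the group's size, whatever the data-generating process. For partially nested control sets, vulnerability is governed by the largest number of mutually non-nested sets. We also bound the error rate of the best equilibrium uniformly over all populations, with a sharp leading term.

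## 1 Introduction

People who want to know whether a remedy works look at what happened to those who took it, and they try to compare like with like. One patient consults the record of his age group, and another consults the record of her occupation. Each group's choices then confound the other group's comparison. A useless remedy may look effective to both.

Spiegler (2023) modeled this situation. A decision maker (DM) departs from his preferred action, at a cost $c\in(0,1)$, if the data suggest that doing so raises the probability of a good outcome by more than $c$. In truth the action has no effect. Data types differ in their control variables, and the data are generated by all the types' choices. With homogeneous preferences and nested control sets, nobody errs in equilibrium. With two non-nested sets, the probability of error can be close to one, for any $c$.

The second result concerns the *worst* equilibrium. The same population also has an equilibrium without errors. The result therefore leaves open whether diverse controls really lead people astray, or merely permit a coordination failure that a population starting from correct behavior would never reach. To tell these possibilities apart, we introduce a small share $\gamma$ of DMs who like the remedy for its own sake, and study the *best* equilibrium.

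*Example 1.1*

There are two equally common types. One conditions on a variable that takes odd values or the value $\#$. The other conditions on a variable that takes even values or $\#$. For $k=1,\dots,L+1$, there is a success state of weight $2$ in which the two variables take the values $k-1$ and $k$. For $k=1,\dots,L$, there is a failure state of weight $1$ in which they take the values $k$ and $\#$. The DM likes the remedy in the first success state only, so $\gamma=2/(3L+2)$.

A DM who sees $0$ or $\#$ finds no variation in outcomes and follows his taste. In particular, those who see $0$ take the remedy. Suppose that those who see $k-1$ take it, and consider the records with value $k\le L$. Four fifths of them are successes. Take-up among the successes exceeds take-up among the failures by at least $1/4$. Hence the estimated effect is at least $4/25$ (see (2) below). If $c<4/25$, those who see $k$ take the remedy too. As $L\to\infty$, the share $\gamma$ vanishes, while the probability of error in *every* equilibrium tends to $5/6$. $\square$

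Two forces compete here. A type's errors confound the data of other types. They also dilute the correlation in that type's own data. The main result determines which force wins. The relevant measure of cost turns out to be the odds ratio
$$\kappa=\kappa(c)=\left(\frac{1+c}{1-c}\right)^2 .$$

**An exact threshold** (Proposition 1). Consider $n$ types who condition on pairwise non-nested sets, with shares $\lambda$. There is an explicit threshold $c^*(\lambda)$, with $n\le\kappa(c^*)\le 3n$. Below it, a vanishing $\gamma$ can make non-vanishing errors unavoidable. Above it, every environment has an equilibrium with error rate $O(\gamma)$, and learning that starts near correct behavior stays near it. For two equally common types, $c^*\approx0.307$.

**Degrees of non-nestedness** (Proposition 2). For partially nested sets, the critical odds ratio is, up to a constant factor, the largest number of pairwise non-nested sets. Spiegler's distinction between "vertical" and "horizontal" differentiation thus becomes a numerical scale.

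**All populations** (Propositions 3 and 4). Allowing types to adjust for variables they do not observe, we characterize the type sets that are never vulnerable. We also show that every population, in every environment, has an equilibrium with error rate at most $\sqrt{\gamma(1-\gamma)(1-c)}+7(1-c)$. The first term cannot be reduced. Thus, as $c\to1$, the worst equilibrium can attain the largest conceivable welfare loss, while the best equilibrium is almost error-free.

## 2 A Model

The model is that of Spiegler (2023). The action $a$, the outcome $y$ and the preference type $t$ take values in $\{0,1\}$. The DM's payoff is $y-c\cdot\mathbf 1[a\ne t]$. An *environment* is a finitely supported distribution $p$ over $t$, $y$ and exogenous variables $x=(x_1,\dots,x_K)$. Denote $\gamma=p(t=1)$.

A *population* consists of data types $i=1,\dots,n$ with shares $\lambda_i>0$ that sum to one. Type $i$ is a pair $C_i\subseteq D_i\subseteq\{1,\dots,K\}$. He observes $t$ and $x_{C_i}$, and controls for $x_{D_i}$. He is *simple* if $C_i=D_i$. A population is *horizontal* if $n\ge2$, all types are simple, and no $C_i$ contains another.

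A *cell* of type $i$ is a positive-probability event $I$ that fixes the value of $x_{C_i}$. Let $\sigma_i(t,I)$ be the probability that he plays $a=1$. Data types are drawn independently of $(t,x,y)$, so $p(a=1\mid t,x,y)=\sum_i\lambda_i\sigma_i(t,x_{C_i})$. Under a fully mixed profile $\sigma$, type $i$ estimates the effect of $a$ to be
$$\Delta_i(I)=E\big[\,p(y=1\mid a=1,x_{D_i})-p(y=1\mid a=0,x_{D_i})\ \big|\ I\,\big].\tag{1}$$
At $t=0$, he strictly prefers $a=1$ if $\Delta_i(I)>c$, and $a=0$ if $\Delta_i(I)<c$. At $t=1$, the cutoff is $-c$.

**Definition 1.** An *$\varepsilon$-equilibrium* is a fully mixed profile in which only best replies have probability above $\varepsilon$. An *equilibrium* is a limit of $\varepsilon$-equilibria as $\varepsilon\to0$. The *error rate* of a profile is $p(a\ne t)$, and its *welfare loss* is $c\cdot p(a\neq t)$.

**Definition 2.** A *learning path* is an absolutely continuous path of profiles $\sigma(\tau)$, $\tau\ge0$, which is fully mixed at $\tau=0$, and along which $\sigma+\dot\sigma$ is a best reply to $\sigma$ at almost every $\tau$.

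Along such a path, old records are gradually replaced by the choices of new DMs. The profile remains fully mixed at all finite times.

**Definition 3.** Let $U(\gamma_0)$ be the supremum, over environments with $\gamma\le\gamma_0$, of the lowest equilibrium error rate. The population is *robust* at $c$ if $U(\gamma_0)\to0$ as $\gamma_0\to0$. Otherwise it is *fragile*.

Write $s_i(I)=\lambda_i\sigma_i(0,I)$. We regard $s_i$ as a function of $x$ and put $S=\sum_is_i$. The error rate is at most $\gamma+E[S]$.

Every best reply, and every equilibrium, satisfies $\sigma_i(1,I)\ge\sigma_i(0,I)$. We call this property *monotonicity*. Along a learning path, it implies that $\sigma_i(1,I)-\sigma_i(0,I)$ is at least $e^{-\tau}$ times its initial value.

Conditional on a given event, write $q=p(y=1)$, $u=p(a=1\mid y=1)$, $v=p(a=1\mid y=0)$ and $\pi=qu+(1-q)v$. Then
$$p(y=1\mid a=1)-p(y=1\mid a=0)=\frac{\operatorname{Cov}(a,y)}{\operatorname{Var}(a)}=\frac{q(1-q)(u-v)}{\pi(1-\pi)}=\frac{(1-q)(\pi-v)}{\pi(1-\pi)}.\tag{2}$$
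The difference is zero when $q\in\{0,1\}$.

*Comment: Restricted equilibria.* All our existence results use the following device. Fix $\varepsilon<\frac12$. Confine each $\sigma_i(t,I)$ to a non-empty closed subinterval of $[\varepsilon,1-\varepsilon]$, whose endpoints may depend continuously on $\sigma$. By Kakutani's theorem, there is a profile in which each probability is at its upper endpoint when $a=1$ is strictly preferred, and at its lower endpoint when $a=0$ is. This *restricted equilibrium* is an $\varepsilon$-equilibrium, provided that every strictly preferred action is allowed probability $1-\varepsilon$. A convergent subsequence as $\varepsilon\to0$ then yields an equilibrium. Except in Proposition 4, the only restrictions beyond $[\varepsilon,1-\varepsilon]$ will be ceilings on $s_i(I)$.

## 3 Analysis: Horizontal Types

In this section all types are simple. We first calculate how much selection by others is needed to persuade a type to err.

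For $q\in(0,1)$ and $v\in[0,1]$, let $\pi_q(v)$ be the larger root of $(1-q)(\pi-v)=c\pi(1-\pi)$:
$$\pi_q(v)=\frac{q+c-1+\sqrt{(1-q-c)^2+4c(1-q)v}}{2c}.$$
Define
$$r_q(v)=\frac{\pi_q(v)-v}{q},\qquad R_q(s)=\max_{0\le v\le s}r_q(v),\qquad Z_q(s)=\int_0^sR_q(v)\,dv,\qquad Z(s)=\inf_{0<q<1}Z_q(s).$$

**Lemma 1.**

(a) *The function $r_q$ is continuous, concave and non-negative. Under a fully mixed profile, a cell with $q\in(0,1)$ has $\Delta>c$ if and only if $u>v+r_q(v)$. In that case, $u>b+r_q(b)$ for every $b\in[0,v]$.*

(b) *We have $v+r_q(v)\ge\dfrac{\kappa v}{1+(\kappa-1)v}$. If $q=\frac{1-c}2$, then $r_q(v)\le(\kappa-1)v$.*

(c) *We have $qR_q(s)\ge cs/6$.*

(d) *The ratio $Z(s)/s^2$ is positive and non-increasing on $(0,1]$. The ratio $Z(s)/c$ is non-decreasing in $c$.*

**Proof.** (a) The convex quadratic $(1-q)(\pi-v)-c\pi(1-\pi)$ has one root in $(-\infty,0]$ and the other, $\pi_q(v)$, in $[v,1]$. By (2), $\Delta>c$ exactly when $\pi>\pi_q(v)$. Since $\pi=v+q(u-v)$, this is the stated inequality. Concavity and continuity are evident from the formula for $\pi_q$. The concave function $h(v)=v+r_q(v)$ has $h(1)=1$. If $h(v)<u\le1$, concavity therefore gives $h(b)\le h(v)$ for $b\le v$.

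(b) We may assume that $v\in(0,1)$ and $h(v)<1$. Consider the joint distribution of $(a,y)$ with parameters $q$, $v$ and $u=h(v)$. Writing $\mu_a=p(y=1\mid a)$, we have $\mu_1-\mu_0=c$. The odds ratio is
$$\frac{u(1-v)}{v(1-u)}=\Big(1+\frac c{\mu_0}\Big)\Big(1+\frac c{1-\mu_1}\Big).$$
The two denominators on the right sum to $1-c$, and $z\mapsto\log(1+c/z)$ is convex. Hence the odds ratio is at least $\kappa$, which is the first claim. At $q=\frac{1-c}2$, we have $r_q(0)=0$ and $r_q'(0)=4c/(1-c)^2=\kappa-1$. Concavity gives the second claim.

(c) For $\pi=\pi_q(v)$, we have $\pi-v\ge c\pi(1-\pi)\ge cv(1-v)-cv(\pi-v)$. Thus $qr_q(v)\ge cv/3$ when $v\le\frac12$. Take $v=s/2$.

(d) The function $R_q$ is concave and non-negative, so $Z_q(s)/s^2=\int_0^1R_q(sv)s^{-1}dv$ is non-increasing. The infimum inherits this property, and it is positive by (b).

Next, note that $r_q=c\,\pi_q(1-\pi_q)/(q(1-q))$, and that $\pi_q(v)$ is non-decreasing in both $v$ and $c$. If $q\ge1-c/2$, then $\pi_q(0)\ge\frac12$. In this case $R_q$ is the constant $(q+c-1)/(cq)$, which increases with $q$. The infimum may therefore be taken over $q\le1-c/2$. For such $q$,
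$$\frac{R_q(s)}c=\frac{\bar\pi(1-\bar\pi)}{q(1-q)},\qquad\bar\pi=\min\{\pi_q(s),\tfrac12\}.$$
Lowering $c$ preserves the inequality $q\le1-c/2$ and weakly lowers this expression. ∎

**Definition 4.** The *threshold* $c^*(\lambda)$ is the supremum of the costs $c$ at which
$$\sum_{i<j}s_is_j>\sum_iZ(s_i)\quad\text{for some }s\in\prod_i[0,\lambda_i].\tag{3}$$
It is zero if there is no such cost.

The left side of (3) measures how much the types confound one another. The right side measures the selection needed to overcome their own dilution of the data.

**Lemma 2.** *Condition (3) holds for $c<c^*(\lambda)$ and fails for $c>c^*(\lambda)$. Moreover, $n\le\kappa(c^*(\lambda))\le3n$. With equal shares, (3) is equivalent to $Z(1/n)<(n-1)/(2n^2)$.*

**Proof.** The first claim follows from Lemma 1(d). By Lemma 1(b), $Z(s)\le(\kappa-1)s^2/2$. Hence small equal values of $s_i$ satisfy (3) when $\kappa<n$.

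Lemma 1(b) also gives $Z(s)+s^2/2\ge G(s):=\int_0^s\frac{\kappa v}{1+\kappa v}dv$. The function $G$ is convex, and $G(s)/s^2$ is non-increasing. For $S=\sum_is_i\le1$,
$$\sum_iG(s_i)\ge nG(S/n)\ge S^2nG(1/n)=S^2\Big(1-\frac{\log(1+\kappa/n)}{\kappa/n}\Big).$$
When $\kappa\ge3n$, this is at least $S^2/2$, so (3) fails.

With equal shares, $Z(s_i)\ge n^2Z(1/n)s_i^2$ and $\sum_{i<j}s_is_j\le\frac{n-1}2\sum_is_i^2$. Both hold with equality at $s=\lambda$, which proves the last claim. ∎

We can now state the main result.

**Proposition 1.** *Suppose that all types are simple.*

(i) *If $c>c^*(\lambda)$, the population is robust. Specifically, there is a constant $M$, depending only on $c$ and $\lambda$, such that every environment has an equilibrium with error rate at most $M\gamma$. Every learning path that starts by playing $a\ne t$ with probability $\varepsilon<\frac12$ everywhere has error rate at most $M(\gamma+\varepsilon)$ at all times.*

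(ii) *If the population is horizontal and $c<c^*(\lambda)$, it is fragile. Specifically, there are $\delta>0$ and environments with arbitrarily small $\gamma$ in which every equilibrium has error rate at least $\delta$, and the lower limit of the error rate along every learning path is at least $\delta$. As $c\to0$, one can take $\delta\to1$.*

**Proof.** Steps 1–3 prove (i), and Steps 4–6 prove (ii). In Steps 1–2, $c$ is any cost above $c^*(\lambda)$. Implicit constants depend only on $c$ and $\lambda$.

**Step 1**: Constructing ceilings on the errors

Consider arrays $b_i(I)\in[0,\lambda_i]$ that vanish in every cell where $y$ is constant. Let $B=\sum_ib_i$ and $q_i=p(y=1\mid x_{C_i})$. Define
$$\Psi(b)=E\Big[y\Big(\sum_{i<j}b_ib_j+(t+\varepsilon)B-\sum_iZ_{q_i}(b_i)\Big)\Big],$$
where $Z_0(0)=Z_1(0)=0$. Among the maximizers of $\Psi$, choose one with the smallest sum of entries.

Fix a cell $I$ of type $i$ with $q\in(0,1)$. Write $b=b_i(I)$ and $z=E[B-b_i+t+\varepsilon\mid y=1,I]$. As a function of this entry, $\Psi$ equals $p(y=1,I)[zb-Z_q(b)]$ plus a constant. It follows that
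$$b>0\ \Rightarrow\ z\ge R_q(b),\qquad\qquad b<\lambda_i\ \Rightarrow\ z\le r_q(b).\tag{4}$$
The first implication is a first-order condition. For the second, the first-order condition gives $z\le R_q(b)$. If $R_q(b)>r_q(b)$, then $R_q$ is constant on an interval to the left of $b$. We could then lower $b$ without lowering $\Psi$, contrary to our choice.

The ceilings have the following property.

$(*)$ *Let a fully mixed profile satisfy $s_j\le b_j+\lambda_j\varepsilon$ for all $j$. If $b_i(I)<\lambda_i$ and $\lambda_i\sigma_i(t,I)\ge b_i(I)$ for both $t$, then $\Delta_i(I)\le c$.*

This is immediate if $y$ is constant on $I$. Otherwise, $v\ge b$ and $u\le b+z\le b+r_q(b)$, so Lemma 1(a) applies.

**Step 2**: $E[B]=O(\gamma+\varepsilon)$

Choose $\alpha<1$ with $\alpha c>c^*(\lambda)$. Condition (3) fails at the cost $\alpha c$. By Lemma 1(d), $\sum_{i<j}b_ib_j\le\alpha\sum_iZ(b_i)$ pointwise. Since $\Psi(b)\ge\Psi(0)=0$, $B\le1$ and $Z(s)\ge Z(1)s^2$,
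$$(1-\alpha)Z(1)\sum_iE[yb_i^2]\le\gamma+\varepsilon .$$

By (4) and Lemma 1(b), every cell with $q>0$ satisfies
$$E[B+t+\varepsilon\mid y=1,I]\ge\kappa b_i(I)-\kappa^2b_i(I)^2.$$
Multiply by $p(y=1,I)$, and sum over cells and types:
$$(\kappa-n)E[yB]\le n(\gamma+\varepsilon)+\kappa^2\sum_iE[yb_i^2].$$
Lemma 2 gives $\kappa>n$, so $E[yB]=O(\gamma+\varepsilon)$.

Finally, (4) and Lemma 1(c) give $b_i(I)\le6qz/c$ whenever $b_i(I)>0$. Therefore $E[b_i]\le(6/c)E[y(B+t+\varepsilon)]=O(\gamma+\varepsilon)$.

**Step 3**: Equilibrium and learning respect the ceilings

Use the array $b$ constructed for a cost $c'\in(c^*(\lambda),c)$. Take a restricted equilibrium with the ceilings $s_i\le\min\{b_i+\lambda_i\varepsilon,\lambda_i(1-\varepsilon)\}$. Suppose that $\Delta_i(I)>c$ and that the ceiling in $I$ is below $\lambda_i(1-\varepsilon)$. Then $s_i(I)$ is at its ceiling and $\sigma_i(1,I)=1-\varepsilon$. Property $(*)$ gives $\Delta_i(I)\le c'$, a contradiction. The profile is thus an $\varepsilon$-equilibrium, with error rate at most $\gamma+\varepsilon+E[B]$. Let $\varepsilon\to0$.

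The learning path in (i) satisfies monotonicity at all times, and initially $s_i\le b_i+\lambda_i\varepsilon$. Suppose that these finitely many inequalities hold up to time $\tau$. Those that are strict at $\tau$ continue to hold for a short while. Where equality holds, $(*)$ gives $\Delta_i(I)\le c'<c$, so by continuity $s_i(I)$ falls for a short while. Hence the inequalities hold forever. This proves (i).

**Step 4**: An environment for $c<c^*(\lambda)$

By (3), there are $m\in\prod_i[0,\lambda_i]$ and numbers $q_i\in(0,1)$ such that $\Phi(m)>0$, where
$$\Phi(s)=\sum_{i<j}s_is_j-\sum_iZ_{q_i}(s_i).$$
Let $\rho_i=(1-q_i)/q_i$. Fix integers $W\ge1/\Phi(m)$ and $L\ge W$. Each type receives a signal in $\{1,\dots,L,*,\#\}$. The states and their weights, before normalization, are as follows.

- *Successes* ($y=1$). Each $\theta\in\{1-W,\dots,L-1\}$ has total weight one. Draw $\eta_1,\dots,\eta_n$ independently and uniformly from $\{1,\dots,W\}$. Type $i$'s signal is $\theta+\eta_i$ if this lies in $\{1,\dots,L\}$, and $*$ otherwise. Set $t=1$ if and only if some signal is $*$.
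- *Failures* ($y=0$, $t=0$). For each $i$ and $k\in\{1,\dots,L\}$, there is a state of weight $\rho_i$ in which type $i$'s signal is $k$ and all other signals are $\#$.

Then $\gamma\le2W/L$. Given that type $i$'s signal is $k\in\{1,\dots,L\}$, the probability of success is $q_i$. Given that signal and success, the $\eta_j$ remain independent and uniform.

We now encode the signals in $x$. Identify the signal set with the integers modulo $L+2$. Independently for each $i$, split his signal into pieces indexed by $C_i$, drawn uniformly subject to summing to the signal. Let each variable $x_h$ list all the pieces indexed by $h$. Type $i$ sees all the pieces of his own signal. Because the population is horizontal, he misses at least one piece of every other signal. Thus $x_{C_i}$ reveals his own signal and nothing else about the state.

**Step 5**: A necessary condition on behavior

Fix either a sequence of $\varepsilon$-equilibria that converges to an equilibrium, or a learning path. For $1\le k\le L$, let $\underline s_i(k)$ be the smallest lower limit of $s_i(I)$ among the cells $I$ with signal $k$. For other integers $k$, set $\underline s_i(k)=\lambda_i$. We claim that
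$$\underline s_i(k)<\lambda_i\quad\Rightarrow\quad\sum_{j\ne i}E\,\underline s_j(k+\eta_j-\eta_i)\le R_{q_i}(\underline s_i(k)).\tag{5}$$

Take a cell $I$ that attains $\underline s_i(k)$. There is a sequence of profiles, arbitrarily far along, on which $s_i(I)\to\underline s_i(k)$ and $\Delta_i(I)\le c$. For $\varepsilon$-equilibria, this holds because $a=0$ eventually has probability above $\varepsilon$ at $t=0$. For a learning path, suppose it fails. Then at all late times, $s_i(I)$ rises at a rate bounded away from zero whenever it is near or below its lower limit. This is impossible.

The outcome is constant given the signal $\#$ or $*$. In the limit, DMs therefore play $a=0$ at $\#$ and $a=1$ at $*$. Consequently, along our sequence, $v\to\underline s_i(k)$ in the cell $I$. By monotonicity,
$$\liminf u\ge\underline s_i(k)+\sum_{j\ne i}E\,\underline s_j(k+\eta_j-\eta_i).$$
Lemma 1(a) gives $u\le v+r_{q_i}(v)$, and (5) follows.

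**Step 6**: The errors cannot die out

Define $f_i(k)=\min\{m_i,\min_{h\le k}\underline s_i(h)\}$. This non-increasing function equals $m_i$ for $k\le0$, and equals a constant $\ell_i$ for $k\ge L$. Let $d_i(k)=f_i(k-1)-f_i(k)$. If $d_i(k)>0$, then $f_i(k)=\underline s_i(k)<\lambda_i$, so (5) applies. Since $R_{q_i}$ is non-decreasing and $\underline s_j\ge f_j$,
$$\begin{aligned}Z_{q_i}(m_i)-Z_{q_i}(\ell_i)&\ge\sum_kd_i(k)R_{q_i}(f_i(k))\ \ge\ \sum_{j\ne i}\sum_kd_i(k)\,Ef_j(k+\eta_j-\eta_i)\\&=\sum_{j\ne i}\Big[(m_i-\ell_i)\ell_j+\sum_{k,h}d_i(k)d_j(h)\Pr(h-\eta_j>k-\eta_i)\Big].\end{aligned}$$
Sum over $i$. For each pair $i<j$, the two probabilities that multiply $d_i(k)d_j(h)$ add up to $1-\Pr(h-\eta_j=k-\eta_i)\ge1-1/W$. Since $\sum_{i<j}m_im_j\le\frac12$, we obtain
$$\sum_i[Z_{q_i}(m_i)-Z_{q_i}(\ell_i)]\ge\sum_{i<j}(m_im_j-\ell_i\ell_j)-\frac1{2W}.$$
It follows that
$$\sum_{i<j}\ell_i\ell_j\ \ge\ \Phi(\ell)\ \ge\ \Phi(m)-\frac1{2W}\ \ge\ \frac{\Phi(m)}2.\tag{6}$$
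In particular, $\sum_i\ell_i\ge\sqrt{\Phi(m)}$. Every success state with $0\le\theta\le L-W$ has $t=0$, and $\underline s_i(k)\ge\ell_i$ for all $k$. The lower limit of the error rate is therefore at least
$$\frac{(L-W+1)\sum_i\ell_i}{L+W-1+L\sum_i\rho_i}.\tag{7}$$
As $L\to\infty$, this stays bounded away from zero, while $\gamma\to0$.

For the last claim, let $c\to0$, and take $m=\lambda$, $q_i=1-\sqrt c$, $W\to\infty$ and $L/W\to\infty$. Then $\rho_i\to0$ and $R_{q_i}\le c/(4q_i(1-q_i))\to0$. Since $\ell\le\lambda$, (6) forces $\ell\to\lambda$. Hence (7) tends to one. ∎

*Example 3.1*

Let $\lambda=(\frac12,\frac12)$. By Lemma 2, the threshold solves $Z(\frac12)=\frac18$. For $q\le1-c/2$, changing the variable of integration from $v$ to $\pi$ gives
$$Z_q(\tfrac12)=\frac c{q(1-q)}\Big(\frac1{12}+\frac c{32(1-q)}-\frac{\pi_q(0)^3}6\Big).$$
Numerically, $c^*\approx0.307$, with the minimum at $q\approx0.46$. At higher costs, Spiegler's equilibria with almost universal error still exist. However, a small perturbation of tastes cannot lead a population from correct behavior to any of them. $\square$

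The worst equilibrium is already as bad as possible with two horizontal types. Unavoidable errors behave differently. By Lemma 2, $1-c^*$ is of order $n^{-1/2}$, so the more ways there are of reading the data, the costlier the errors that can be forced on the population.

## 4 Analysis: Partially Ordered Types

Proposition 1(i) covers all simple types, but it treats nested types as separate sources of confounding. The next result shows that the right count is the *width* of the family $\{C_i\}$, that is, the largest number of pairwise non-nested sets in it. Families of width one are robust at every cost, by Proposition 3 below.

**Proposition 2.** *Consider a family of simple types of width $w$. If $\kappa<w$, some population drawn from the family is fragile. If $\kappa>40w$, every population drawn from it is robust, and every environment has an equilibrium with error rate at most $M\sqrt\gamma$, where $M$ depends only on $c$ and $w$.*

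**Proof.** The first claim follows from Proposition 1(ii) and Lemma 2, applied to $w$ non-nested types.

For the second claim, we use two classical results. By Dilworth's (1950) theorem, the types can be partitioned into at most $w$ chains, each ordered by inclusion. By Doob's (1953) inequality, the maximum of the conditional expectations of $f\ge0$ along nested partitions has $L^2$ norm at most twice that of $f$.

**Step 1**: An operator that bounds the response of each chain

For $f=f(t,x)\ge0$, let $\|f\|^2=E[yf^2]$ and $E_if=E[f\mid y=1,x_{C_i}]$. Set $E_if=0$ in cells without successes. Define
$$Tf=\frac4\kappa\sum_{\text{chains }A}\ \max_{i\in A}E_if .$$
The operator $T$ is monotone, and it is a contraction in the supremum norm. Hence $H=f+TH$ has a unique non-negative solution $H(f)$, which is monotone in $f$. By Doob's inequality, $\|TH\|\le(8w/\kappa)(\|f\|+\|TH\|)$. Therefore
$$\|TH(f)\|\le\omega\|f\|,\qquad\omega=\frac{8w}{\kappa-8w}<\frac14 .$$

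**Step 2**: Selecting cells that will have no ceiling

We *open* cells one at a time. At each stage, let $F$ be the sum of $\lambda_i\mathbf 1_I$ over the opened pairs $(i,I)$, and let $H=H(F+t+\varepsilon)$. Open any unopened cell of any type $i$ in which $E_iH>\frac34$. Stop when there is none. From now on, $F$ and $H$ denote the final values.

Let $F_h$ be the value of $F$ before the $h$-th opening, and let $f_h$ be the increment. By the opening rule and the monotonicity of $H(\cdot)$,
$$\tfrac34E[yf_h]\le E[yf_h(F_h+t+\varepsilon+TH)].$$
Sum over $h$, using $\sum_hf_hF_h\le F^2/2$ and $F^2\le F$:
$$\tfrac34\|F\|^2\le\tfrac12\|F\|^2+\|F\|\big(\omega\|F\|+(1+\omega)\|t+\varepsilon\|\big).$$
Since $\omega<\frac14$, both $\|F\|$ and $\|H\|$ are $O(\sqrt\gamma+\varepsilon)$.

**Step 3**: Constructing an $\varepsilon$-equilibrium

Write $s_i=\lambda_i\varepsilon+e_i$. For an unopened cell $I$ of type $i$, let $\bar e_i(I)$ be the sum of $e_j$ over the strictly coarser types $j$ in the same chain whose cell containing $I$ is also unopened. Take a restricted equilibrium in which every unopened cell has the ceiling
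$$e_i(I)\le\max\{0,\ 4E_iH/\kappa-\bar e_i(I)\}.$$
At any $x$, apply this ceiling to the finest type in a chain $A$ whose cell is unopened and has $e_i>0$. It shows that the sum of $e_i$ over the chain's unopened cells is at most $(4/\kappa)\max_{i\in A}E_iH$. Thus
$$p(a=1\mid t,x)\le t+\varepsilon+F+TH=H.$$

Suppose that $\Delta_i(I)>c$, but the ceiling prevents $\sigma_i(0,I)=1-\varepsilon$. Then $I$ is unopened, so the value $V$ of $E_iH$ on $I$ is at most $\frac34$, and $e_i(I)+\bar e_i(I)\ge4V/\kappa$. Every type with $e_j>0$ has $\Delta_j\ge c$, and so plays $a=1$ with probability $1-\varepsilon$ at $t=1$. Hence $v\ge4V/\kappa$ in the cell $I$, while $u\le V$. But Lemma 1(a,b) gives
$$u>\frac{\kappa v}{1+\kappa v}\ge\frac{4V}{1+4V}\ge V,$$
a contradiction. The profile is an $\varepsilon$-equilibrium.

**Step 4**: Bounding the error rate

A cell with $e_i(I)>0$ has $p(y=1\mid a=1,I)\ge\Delta_i(I)\ge c$. Within a chain, the maximal cells of this kind are disjoint and contain all the others. Therefore
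$$E\Big[(1-t)\sum_{i\in A}e_i\Big]\le\frac{p(a=1,y=1)}c\le\frac{\|H\|}c.$$
The error rate is at most $\gamma+\varepsilon+w\|H\|/c$. Let $\varepsilon\to0$. ∎

A type's data are diluted by the errors of all the coarser types in his chain, as well as by his own. This is why an arbitrarily long chain counts as only a bounded number of horizontal types.

## 5 General Data Types

We now allow $C_i\ne D_i$. Write $j\to i$ if $C_j\not\subseteq D_i$, so that type $j$ can act on a variable for which type $i$ does not control.

**Proposition 3.** *Every population drawn from a given family of types is robust at every $c$ if and only if the relation $\to$ has no cycle.*

**Proof.** Suppose that there is no cycle. Number the types so that $j\to i$ implies $j<i$. Define recursively $\mu_i=t+\sum_{j\to i}b_j$ and
$$b_i(I)=\max\{\lambda_i\varepsilon,\ (4/c)E[\mu_i\mid I]\},$$
provided that this is at most $\lambda_i/2$. Otherwise, set $b_i(I)=\lambda_i(1-\varepsilon)$. In both cases, $b_i(I)\le\varepsilon+(8/c)E[\mu_i\mid I]$. By induction, $E[b_i]=O(\gamma+\varepsilon)$.

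Take a restricted equilibrium with the ceilings $s_i\le b_i$. It suffices to show that $s_i(I)=b\le\lambda_i/2$, where $b=b_i(I)$, implies $\Delta_i(I)\le c$.

Let $J\subseteq I$ fix the value of $x_{D_i}$, and put $\mu=E[\mu_i\mid J]$. The sum $\sum_{j\not\to i}s_j$ is constant on $J$, and $p(a=1\mid t,x)$ differs from it by at most $\mu_i$. Hence $\operatorname{Cov}(a,y\mid J)\le\mu$. If $\mu\le\frac12$, then $p(t=0\mid J)\ge\frac12$. Each action then has probability at least $b/2$ in $J$, so $\operatorname{Var}(a\mid J)\ge b/4$. By (2), the estimated effect in $J$ is at most $4\mu/b$. This bound is trivial if $\mu>\frac12$. Averaging over $J$ gives $\Delta_i(I)\le4E[\mu_i\mid I]/b\le c$.

Conversely, take a shortest cycle, of length $g$. Index its types modulo $g$ so that $k\to k+1$, and give them equal shares. Choose variables $\nu(k)\in C_k\setminus D_{k+1}$, and make all other variables constant. If $g=2$, Example 1.1 applies.

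Let $g\ge3$. A shortest cycle has no chords. Hence the chosen variables are distinct, type $k$ conditions only on $\nu(k)$ among them, and he controls for all of them except $\nu(k-1)$.

Let $L$ be a multiple of $g$. There are $2L$ equally likely states. For $k=1,\dots,L$, success $k$ has $x_{\nu(k-1)}=k-1$ and $x_{\nu(k)}=k$, and failure $k$ has $x_{\nu(k)}=k$. In each state, the remaining chosen variables equal $\#$. Set $t=1$ only in success $1$, and let $c<1/(3g)$.

Consider any equilibrium. If some type plays $a=1$ at $t=0$ and $\#$ with probability above $\frac12$, the failure states alone yield an error rate of at least $1/(6g)$. Suppose that no type does. Those who see $0$ play $a=t=1$. Assume that those who see $k-1$ play $a=1$. In the data of a DM who sees $k$, success $k$ and failure $k$ form one stratum, with $q=\frac12$ and $u-v\ge1/(2g)$. This stratum has at least two thirds of his cell's weight, and $y$ is constant on the rest. By (2), his estimate is at least $1/(3g)>c$, so he plays $a=1$. By induction, the error rate is at least $1/(2g)$. Since $\gamma=1/(2L)$, the population is fragile. ∎

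*Comment: Quasitransitivity.* Acyclicity is slightly weaker than the condition in Spiegler (2023) that the relation $D_i\supseteq C_j$ be complete and quasitransitive. The types $C_i=\{i\}$, $D_1=\{1,2,3\}$, $D_2=\{2,3\}$, $D_3=\{1,3\}$ satisfy only the former. The induction in his Proposition 1 applies to them, so his Proposition 2 should be read with acyclicity in place of quasitransitivity.

The last result shows that equilibrium offers some protection even to fragile populations, and at any $\gamma$.

**Proposition 4.** *Every population, in every environment, has an equilibrium whose welfare loss is at most $\frac45$ and whose error rate is at most*
$$\sqrt{\gamma(1-\gamma)(1-c)}+7(1-c).$$
*Conversely, if $1-c<\min\{\gamma,1-\gamma\}$, there are a horizontal population and an environment in which every equilibrium has error rate at least $\sqrt{\gamma(1-\gamma)(1-c)}$.*

**Proof.** Write $d=1-c$, and let $p_{ty}$ be the probability of the pair $(t,y)$. Let $S'=\sum_i\lambda_i(1-\sigma_i(1,\cdot))$ be the error probability at $t=1$. By (1),
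$$1-\Delta_i(I)=E\big[p(y=0\mid a=1,x_{D_i})+p(y=1\mid a=0,x_{D_i})\mid I\big]\ge p(a\ne y\mid I).\tag{8}$$

**Step 1**: Errors at $y=1$

Open cells one at a time, with $F$, $F_h$ and $f_h$ defined as in Proposition 2. The rule is now to open a cell whenever $(1-\varepsilon)E[y(1-t)(1-F)\mid I]<d$. Since $\sum_hf_h(1-F_h)\ge F-F^2/2\ge F/2$, summing over the openings gives
$$(1-\varepsilon)E[y(1-t)F]\le2dE[F]\le2d.$$
Impose $\sigma_i(0,I)=\varepsilon$ in all unopened cells. In each such cell,
$$p(y=1,a=0\mid I)\ge(1-\varepsilon)E[y(1-t)(1-F)\mid I]\ge d.$$
By (8), $\Delta_i(I)\le c$, so the restriction never blocks a strictly preferred action.

The model is symmetric under $(a,t)\mapsto(1-a,1-t)$. Impose the mirror-image restrictions at $t=1$ as well. A restricted equilibrium is then an $\varepsilon$-equilibrium. In the limit, we obtain an equilibrium with $E[y(1-t)S]\le2d$ and $E[ytS']\le2d$.

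**Step 2**: Errors at $y=0$

If $s_i(I)>0$ in this equilibrium, (8) gives $p(y=0,a=1\mid I)\le d$. By monotonicity, $p(a=1\mid t,x)\ge S$. Multiplying by $s_i(I)p(I)$ and summing over cells and types gives
$$E[(1-y)S^2]\le dE[S].\tag{9}$$
Let $\xi=E[(1-y)S]$. Then $E[S]\le p_{11}+2d+\xi$ and $\xi^2\le dE[S]$. Solving the resulting quadratic inequality gives $\xi\le\sqrt{dp_{11}}+\frac52d$. Hence $\sqrt{E[S]}\le\sqrt{p_{11}}+\sqrt{9d/2}$. By (9) and the Cauchy–Schwarz inequality,
$$E[(1-y)(1-t)S]\le\sqrt{dp_{00}p_{11}}+d\sqrt{9p_{00}/2}.$$
Symmetrically, $E[(1-y)tS']\le\sqrt{dp_{10}p_{01}}+d\sqrt{9p_{10}/2}$. By Cauchy–Schwarz again, these two bounds sum to at most $\sqrt{d\gamma(1-\gamma)}+3d$. Adding the bound $4d$ from Step 1 proves the claim about the error rate.

Now let $\bar q=p(y=1)$. Since $S+S'\le1$, inequality (9) and its mirror image give $E[(1-y)(S^2+S'^2)]\le d$. The error rate is therefore also at most
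$$\min\{\bar q,4d\}+\sqrt{(1-\bar q)d}\le\frac{\bar q+4d}2+\frac{1-\bar q+d}2=\frac{1+5d}2 .$$
The welfare loss is at most $(1-d)\min\{1,(1+5d)/2\}\le\frac45$.

**Step 3**: The converse

Take $n$ equally common types with $C_i=D_i=\{i\}$, and let $y=t$. At $t=1$, every $x_i$ equals $1$. At $t=0$, the $x_i$ are independent binary variables that equal $1$ with probability $\alpha=\sqrt{d\gamma/(1-\gamma)}<1$. Choose $n$ so large that $\alpha+1/n<1$ and
$$\frac\gamma{\gamma+(1-\gamma)\alpha(\alpha+1/n)}>c.\tag{10}$$
This is possible because the left side tends to $1/(1+d)>1-d$.

In any equilibrium, type $i$ plays $a=0$ at $x_i=0$. Let $u=p(a=1\mid t=1)$. If $u=0$, the error rate is at least $\gamma\ge\sqrt{d\gamma(1-\gamma)}$. If $u>0$, then in each cell $x_i=1$ we have $v\le\min\{u,\alpha+1/n\}$, and both actions occur. By (2), $\Delta_i\ge0$ there, so $u=1$. But then $\Delta_i$ is at least the left side of (10). Every type thus plays $a=1$ at $x_i=1$, and the error rate is $(1-\gamma)\alpha=\sqrt{d\gamma(1-\gamma)}$. ∎

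## 6 Relation to Earlier Work

The model, the idea that equilibrium limits the cost of bad controls, and the contrast between nested and non-nested types are due to Spiegler (2023). He relates the model to the solution concepts of Jehiel (2005), Spiegler (2016) and Esponda and Pouzo (2016). His bounds take the worst case over both environments and equilibria. Ours take the worst environment and the best equilibrium.

Definition 3 adapts the notion of robustness in Kajii and Morris (1997). Example 1.1 is an infection argument in the manner of Rubinstein (1989). The use of potentials to establish robustness comes from Ui (2001) and Morris and Ui (2005). Oyama and Takahashi (2020) obtained a converse for generic binary-action supermodular games. Our procedures for opening cells are versions of the critical path argument in this literature.

Those results do not apply directly here. A DM's incentive is a difference between two ratios of endogenous frequencies. Nor is the interaction supermodular: other types' take-up raises his estimate when it falls on successes, and lowers it when it falls on failures. The work in Section 3 is to find a potential, defined on the success states alone, that bounds this interaction in every environment and is attained in some.

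Several other ingredients are borrowed.

- The noisy signals in Proposition 1 follow the global games of Frankel, Morris and Pauzner (2003). The summation in Step 6 is related to the shift argument of Yedla et al. (2012) in coding theory.
- The encoding of signals is the secret-sharing scheme of Ito, Saito and Nishizeki (1987).
- The relation between $c$ and $\kappa$ is that between Yule's (1912) coefficient of colligation and the odds ratio.
- The function $H$ in Proposition 2 is a variant of the iteration of Rubio de Francia (1984).

Learning paths are the best-response dynamics of Gilboa and Matsui (1991). Esponda, Pouzo and Yamamoto (2021) derive dynamics of this form for misspecified Bayesian learners. Frick, Iijima and Ishii (2020) find a different fragility of social learning, caused by small misperceptions of the distribution of preferences.

## 7 Conclusion

When people control for different variables, false causal beliefs can always support themselves in some environment. Whether a small disturbance can make them unavoidable depends on how the cost of an error compares with the diversity of the controls. For horizontal types, condition (3) gives the exact boundary. For other families of simple types, the width locates it up to a constant factor in the odds ratio.

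Some questions remain. We have not found the exact threshold for partially nested or non-simple types, or the exact size of the unavoidable error below the threshold. The constants $40$ and $\frac45$ are not claimed to be tight. Finally, our fragile environments use variables whose number of values grows as $\gamma\to0$. It would be useful to know how much protection coarse data provide.
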